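# Adaptive Gain-scheduling Control of Stabilizable Polytopic Systems with $r$ Vertices: $r+2$ Gains Suffice and $r-2\sqrt r$ May Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive gain-scheduling controllers combine a fixed set of state-feedback gains with weights computed online. This paper asks when such a controller exists for a continuous-time polytopic system with measured state, and how many gains it needs. If all plants of a polytope with $r$ vertices are stabilizable, then $r+2$ gains suffice, whatever the numbers of states and inputs. Almost every choice of gains works after dilation, under a switching law that gives exponential stability for constant or sufficiently slow parameters. Conversely, some polytopes of controllable single-input plants, of large order, need more than $r-2\sqrt r$ gains under every scheduling law. The worst-case number is therefore asymptotic to $r$. For compact semialgebraic families of stabilizable plants of dimension $d$, it is exactly $d+3$.

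*Key words:* Adaptive control; Gain scheduling; Polytopic uncertainty; Switched systems; Fundamental limitations.

## 1. Introduction

A family of stabilizable plants need not have a common stabilizing gain. The usual remedy is to store several gains and let the measurements decide how to use them.

Switching and supervisory controllers (Fu and Barmish, 1986; Morse, 1996) store enough gains for each plant to be stabilized by one of them. The size of the bank is then a covering number of the uncertainty set (Anderson et al., 2000). Mixing schemes interpolate within such a bank (Kuipers and Ioannou, 2010). For plants with $n$ states and $m$ inputs, any finite bank lies in a simplex, so convex combinations of $mn+1$ gains always suffice. In discrete time, Shakouri et al. (2026) recently proved that every compact set of stabilizable plants admits a nonlinear dynamic stabilizer. These results do not bound the number of gains by the number of uncertain parameters.

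Campos et al. (2021) proposed a more economical scheme for polytopic systems, with one gain per vertex and adaptive weights. Oliveira et al. (2025) relaxed its linear matrix inequality (LMI) design conditions. Both sets of conditions are only sufficient. When they fail, one cannot tell whether the cause is the Lyapunov function, the adaptation law, or the small number of gains.

This work isolates the last cause. For a polytope with $r$ vertices, two additional gains and a switching law make stabilizability of the individual plants necessary and sufficient (Corollary 5). More generally, $d+3$ gains suffice for every compact semialgebraic family of stabilizable plants of dimension $d$, and this number is optimal (Theorems 3 and 7). For polytopes, the worst case needs more than $r-2\sqrt r$ gains (Theorem 10), so one gain per vertex is asymptotically the right number. The positive results concern constant or sufficiently slow parameters. They do not bound the size of the gains or the complexity of the scheduling law.

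Several tools are classical. The upper bound uses Lie saturation (Jurdjevic and Kupka, 1981), the passage from pointwise to feedback stabilizability (see Jungers and Mason, 2017), and the search of Fu and Barmish (1986). Its dimension count is in the spirit of Sontag (2002). The lower bounds use an invariant cone of the kind familiar from Brockett's stabilization problem (Leonov, 2001). They also use Hurwitz–Radon matrices, much as in Friedland et al. (1984), singular points of tensors (Gelfand et al., 1994), and Castelnuovo's hyperplane section argument.

**Notation.** $\mathcal I_r=\{1,\dots,r\}$, and $\Omega_r$ is the unit simplex of $\mathbb R^r$. The coordinate vectors are $e_i$, and $\mathbf 1$ is their sum. $He(X)=X+X^T$ and $[X,Y]=XY-YX$. The norm $|\cdot|$ is Euclidean. Basic facts on dimension are taken from Bochnak et al. (1998) for semialgebraic sets and from Harris (1992) for complex varieties.

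## 2. Problem Statement

Consider the system
$$\dot x=Ax+Bu,\qquad (A,B)\in\Sigma, \tag{1}$$
where $x\in\mathbb R^n$ is measured, $u\in\mathbb R^m$, and the plant $(A,B)$ is unknown. The main case is the polytope
$$\Sigma=\Big\{\sum_{i=1}^r\alpha_i(A_i,B_i):\ \alpha\in\Omega_r\Big\}. \tag{2}$$
More generally, $\Sigma$ may be any compact semialgebraic set, and $d$ denotes its dimension. A finite set has $d=0$, and (2) has $d\le r-1$.

The control law is that of Campos et al. (2021), with the number $g$ of gains left free:
$$u(t)=\sum_{j=1}^g\hat\alpha_j(t)K_jx(t),\qquad \hat\alpha(t)\in\Omega_g. \tag{3}$$
A *scheduling law* is any causal rule that produces a measurable signal $\hat\alpha$ from the measured state.

**Problem 1.** Given $\Sigma$ and $g$, find gains $K_1,\dots,K_g$ and a scheduling law such that $x(t)\to0$ for every constant plant in $\Sigma$ and every $x(0)$.

The problem posed by Oliveira et al. (2025) concerns (2) with $g=r$. Only convergence is required here, which strengthens the lower bounds. The solutions constructed below are exponentially stable.

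Let $g^*(r)$ be the least $g$ for which Problem 1 is solvable for every polytope (2) of stabilizable plants, with $n$ and $m$ arbitrary. The *dilation* of a tuple of gains by $\kappa>0$ is
$$K_j^\kappa=\bar K+\kappa(K_j-\bar K),\qquad \bar K=\frac1g\sum_{j=1}^gK_j. \tag{4}$$
It preserves their affine hull.

## 3. Design Condition

Fix a plant $(A,B)$ and gains $K_1,\dots,K_g$. Let $\mathcal B=\operatorname{Im}B$, and let $\mathcal R$ be the controllable subspace. Put $p=g-1$ and
$$A_0=A+BK_g,\qquad D_j=B(K_j-K_g),\qquad D=[D_1^T\ \cdots\ D_p^T]^T.$$
The design conditions are:

- **(C1)** The restrictions $D_j|_{\mathcal B}$ generate the Lie algebra of all linear maps of $\mathcal B$ into itself.
- **(C2)** The system $\dot x=A_0x$ with output $Dx$ is detectable.
- **(C3)** If $\dim\mathcal R\ge2$, then $\operatorname{rank}D|_{\mathcal R}\ge2$.

The first lemma shows that these conditions suffice when the plant and its state are known.

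**Lemma 1.** *Let $(A,B)$ be stabilizable and let (C1)–(C3) hold. For every $x_0$ and $\varepsilon>0$, some piecewise constant gain $K(t)$, with values in the affine hull of $K_1,\dots,K_g$, steers $\dot x=(A+BK(t))x$ from $x_0$ into $\{|x|<\varepsilon\}$ in finite time.*

**Proof.** Let $\mathcal S$ be the closure of the set of finite products of matrices $\exp\big(t(A_0+\sum_jv_jD_j)\big)$, with $t>0$ and $v\in\mathbb R^p$. It is a semigroup. It suffices to find $\Phi\in\mathcal S$ with $|\Phi x_0|<\varepsilon$.

Taking $v=(s/t)e_j$ and $t\to0$ gives $e^{sD_j}\in\mathcal S$ for all real $s$. Let $\mathfrak l$ be the Lie algebra generated by the $D_j$. The Trotter and commutator product formulas give $e^{t(A_0+X)}\in\mathcal S$ for $X\in\mathfrak l$ and $t\ge0$. Hence $\mathcal S$ contains the transition matrices of
$$\dot x=(A_0+X(t))x,\qquad X(t)\in\mathfrak l\ \text{ continuous}. \tag{5}$$

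Every element of $\mathfrak l$ has image in $\mathcal B$, and restriction to $\mathcal B$ preserves brackets. By (C1), $\mathfrak l$ contains a projector $P$ onto $\mathcal B$. For $X\in\mathfrak l$, both $[P,X]=X(I-P)$ and $XP$ therefore belong to $\mathfrak l$. Since $XP$ depends only on $X|_{\mathcal B}$, (C1) gives $BFP\in\mathfrak l$ for every matrix $F$. Consequently,
$$BFX=B(FX)P+[BFP,\ X(I-P)]\in\mathfrak l .$$
Thus $BFD\in\mathfrak l$ for every $F\in\mathbb R^{m\times pn}$.

If $\dim\mathcal R\le1$, then $\mathcal R=\mathcal B$. The matrix $A_0-sP$ is Hurwitz for large $s$, and the result follows.

Let $\dim\mathcal R\ge2$. If $De^{tA_0}x_0=0$ for all $t\ge0$, then $e^{tA_0}x_0\to0$ by (C2). Otherwise, after a free motion, we may assume $Dx_0\ne0$. By stabilizability, some smooth input $u$ steers $\dot x=A_0x+Bu$ from $x_0$ to $|x(T)|<\varepsilon$ at some $T>0$. Choose $\tau\in(0,T)$ with $Dx(t)\neq0$ on $[0,\tau]$.

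For $\zeta\in\mathbb R^n$, the input $u_\zeta=u+B^Te^{-tA_0^T}\zeta$ produces the state $x_\zeta=x+G(t)\zeta$, where
$$G(t)=e^{tA_0}\int_0^te^{-sA_0}BB^Te^{-sA_0^T}ds .$$
For $t>0$, the image of $G(t)$ is $\mathcal R$, so $DG(t)$ has two independent rows by (C3). The solutions $(t,\zeta)$ of $Dx_\zeta(t)=0$, with $t\in[\tau,T]$, thus lie locally in smooth manifolds of dimension $n-1$. Their projection to the $\zeta$-space has measure zero.

Take a small $\zeta$ outside this projection. Then $|x_\zeta(T)|<\varepsilon$ and $Dx_\zeta\ne0$ on all of $[0,T]$. Hence $x_\zeta$ solves (5) with
$$X(t)=B\,\frac{u_\zeta(Dx_\zeta)^T}{|Dx_\zeta|^2}\,D. \qquad\square$$

The second lemma measures how rarely the conditions fail.

**Lemma 2.** *Let $(A,B)$ be stabilizable and $g\ge3$. The tuples $(K_1,\dots,K_g)$ that violate one of (C1)–(C3) form a semialgebraic set of codimension at least $g-2$.*

**Proof.** The conditions are semialgebraic jointly in the plant and the gains, since brackets of length at most $n^2$ suffice in (C1). They all hold if $B=0$. Otherwise write $B=\bar BS$, with $\bar B$ injective and $S$ surjective. The conditions depend only on the matrices $SK_j$, so we may assume that $B$ is injective.

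*(C1).* The restrictions have matrices $H_j=(K_j-K_g)B$, which range independently over $\mathbb R^{m\times m}$.

The pair $H=\operatorname{diag}(2,4,\dots,2^m)$, $H'=\mathbf 1\mathbf 1^T$ generates all $m\times m$ matrices. Indeed, the numbers $2^i-2^j$, $i\ne j$, are distinct and nonzero. Linear combinations of iterated brackets with $H$ therefore isolate each off-diagonal matrix unit of $H'$. These units generate the traceless matrices, and $\operatorname{tr}H\ne0$.

Choose $m^2$ bracket expressions that form a basis at this pair. Their determinant is a nonzero polynomial $\pi(H,H')$. If (C1) fails, then $\pi(H_i,H_j)=0$ for all $i\ne j$. There are two cases:

- Every $H_i$ lies in the proper algebraic set $\{H:\pi(H,\cdot)\equiv0\}$. This has codimension at least $p$.
- Some $H_i$ does not. Each of the other $p-1$ matrices then lies in a proper algebraic set determined by $H_i$. This has codimension at least $p-1$.

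*(C2).* A violation gives $\lambda$ with $\operatorname{Re}\lambda\ge0$ and a vector $(x,u)$ with $x\ne0$ such that
$$(A-\lambda I)x+Bu=0,\qquad K_jx=u\quad(j\in\mathcal I_g).$$
By stabilizability, the first equation has an $m$-dimensional solution space.

For real $\lambda$, the data $(\lambda,x,u)$ can be taken real. Up to scaling of $(x,u)$, they form a set of dimension at most $m$, and each imposes $gm$ independent conditions on the gains. For nonreal $\lambda$, the vectors $\operatorname{Re}x$ and $\operatorname{Im}x$ are independent, since $A_0x=\lambda x$. Both numbers then double. The codimension is at least $(g-1)m\ge p$.

*(C3).* Restrict the stacked matrices $K_j-K_g$ to a fixed plane in $\mathcal R$. The result is an arbitrary $pm\times2$ matrix, and rank at most one has codimension $pm-1\ge p-1$. $\square$

The two lemmas lead to the first main result.

**Theorem 3.** *Let $\Sigma$ be a compact semialgebraic set of stabilizable plants of dimension $d$, and let $g\ge d+3$. Lebesgue almost every tuple $(K_1,\dots,K_g)$ satisfies (C1)–(C3) at all plants of $\Sigma$.*

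*For every such tuple and every sufficiently large $\kappa$, there are a scheduling law for the gains $K_j^\kappa$ and constants $c,\gamma,\nu>0$ with the following property. If $(A(t),B(t))\in\Sigma$ has Lipschitz constant at most $\nu$, then the solutions of $\dot x=A(t)x+B(t)u+\omega(t)$ under (3) satisfy*
$$|x(t)|\le ce^{-\gamma t}|x(0)|+c\|\omega\|_\infty . \tag{6}$$
*The law uses one gain at a time and has a positive dwell time.*

**Proof.** *Choice of the gains.* By Lemma 2, the pairs consisting of a plant in $\Sigma$ and a tuple that fails at this plant form a semialgebraic set of dimension at most
$$d+gmn-(g-2)<gmn .$$
Its projection to the space of tuples has measure zero. Fix a tuple outside this projection.

*A finite library of schedules.* Apply Lemma 1 with $\varepsilon=1/4$ to every plant $\sigma\in\Sigma$ and every unit vector $\xi$. Each resulting gain signal also works near $(\sigma,\xi)$, so finitely many signals suffice by compactness. They take finitely many values in the affine hull of the gains. For all large $\kappa$, these values lie in the convex hull of the $K_j^\kappa$.

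By Trotter's formula, fast switching among the $K_j^\kappa$ approximates the resulting transition matrices uniformly on $\Sigma$. We obtain finitely many switching sequences of finite duration, called *words*, whose transition matrices $\Phi_l(\sigma)$ satisfy
$$\min_l|\Phi_l(\sigma)x|\le|x|/3\qquad(\sigma\in\Sigma,\ x\in\mathbb R^n). \tag{7}$$

Let $T$ be the longest duration of a word. Let $\Gamma\ge1$ bound all closed-loop transition matrices over intervals of length at most $T$, for all paths in $\Sigma$ and all schedules. By Gronwall's inequality, there is $\delta>0$ such that a path staying within $2\delta$ of $\sigma$ during word $l$ has transition matrix within $1/12$ of $\Phi_l(\sigma)$. Choose a $\delta$-net $\sigma_1,\dots,\sigma_J$ of $\Sigma$.

*The scheduling law.* Keep an index $i\in\mathcal I_J$ and repeat two operations:

1. Measure $x$ and apply the first word that minimizes $|\Phi_l(\sigma_i)x|$.
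2. If the norm of the state at the end of the word exceeds half its norm at the start, advance $i$ cyclically.

*Stability.* Choose $M\ge J$ with $(4\Gamma)^{J-1}2^{-M}\le1/2$. Put $\nu=\delta/(MT)$ and $\bar\omega=\Gamma T\|\omega\|_\infty$. During a block of $M$ words, the plant stays within $2\delta$ of some $\sigma_{i^*}$.

Suppose that $|x|\ge12\bar\omega$ at the start of every word of the block. By (7), a word chosen with $i=i^*$ multiplies $|x|$ by at most $\frac13+\frac1{12}+\frac1{12}=\frac12$. Once the index reaches $i^*$, it stays there until the block ends. At most $J-1$ words therefore fail to halve $|x|$, and each multiplies it by at most $2\Gamma$. The whole block multiplies $|x|$ by at most $(4\Gamma)^{J-1}2^{-M}\le1/2$.

Otherwise, the state at the end of the block is bounded by a fixed multiple of $\bar\omega$. In both cases,
$$|x_{\rm end}|\le\tfrac12|x_{\rm start}|+c'\|\omega\|_\infty .$$
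The block durations lie between two positive constants, so (6) follows. $\square$

**Remark 4.** The estimate of the plant is $\sigma_i$, while $\hat\alpha$ keeps switching. No convex combination of the gains needs to stabilize the true plant. This is why their number can be independent of $n$ and $m$; see Section 5.

**Corollary 5.** *For the polytope (2), the following statements are equivalent:*

1. *Problem 1 is solvable for some $g$.*
2. *Problem 1 is solvable for $g=r+2$, with the estimate (6).*
3. *For every $(A,B)\in\Sigma$, the LMI $He(AW)<BB^T$ has a solution $W=W^T>0$.*

**Proof.** The LMI is the standard test for stabilizability, which is necessary for statement 1. Theorem 3 with $d\le r-1$ shows that 3 implies 2. Clearly 2 implies 1. $\square$

## 4. Lower Bounds

The bounds of this section hold for every scheduling law, even one that knows the plant. The first obstruction is an invariant cone.

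**Lemma 6.** *Let $f_1,f_2$ be eigenvectors of $A$ with real eigenvalues $a_1<a_2$, and let $B=f_2-f_1$. For $\tau\in[0,1]$, put*
$$x_0=(1-\tau)f_1+\tau f_2,\qquad \lambda=(1-\tau)a_1+\tau a_2 .$$
*If $\lambda>0$ and $K_jx_0\ge0$ for all $j$, then the solution from $x_0$ is unbounded under every schedule.*

**Proof.** Let $K(t)=\sum_j\hat\alpha_j(t)K_j$. The solution is $x=z_1x_0+z_2B$, where $z(0)=(1,0)$ and
$$\begin{aligned}
\dot z_1&=\lambda z_1+(a_2-a_1)z_2,\\
\dot z_2&=\big(\tau(1-\tau)(a_2-a_1)+K(t)x_0\big)z_1+\big(a_1+a_2-\lambda+K(t)B\big)z_2 .
\end{aligned}$$
The off-diagonal coefficients are nonnegative. Hence $z_1,z_2\ge0$ and $z_1(t)\ge e^{\lambda t}$. $\square$

**Theorem 7.**

*(i) For each $d\ge0$, there is a compact semialgebraic set of stabilizable single-input plants, of dimension $d$, for which Problem 1 is unsolvable with $d+2$ gains.*

*(ii) For each $r\ge1$, there are a polytope (2) of stabilizable single-input plants and a nonempty open set of $(r+1)$-tuples of gains, no dilation of which solves Problem 1.*

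**Proof.** (i) For unit vectors $\theta\in\mathbb R^{d+1}$ and $s=\pm1$, take
$$A=\operatorname{diag}(2\theta\theta^T-I,\ 2),\qquad B=(-\theta,\ s).$$
The uncontrollable eigenvalues equal $-1$. Lemma 6 applies with $f_1=(\theta,0)$, $f_2=(0,s)$, $a_1=1$ and $a_2=2$.

Stack any $d+2$ gains into a square matrix $\mathbf K$. There is $x_0\ne0$ with $\mathbf Kx_0=0$ or $\mathbf Kx_0=\mathbf 1$. A positive multiple of $x_0$ equals $(1-\tau)f_1+\tau f_2$ for suitable $\theta$, $s$ and $\tau\in[0,1]$. The corresponding plant has an unbounded solution.

(ii) Take $A_i=\operatorname{diag}(-I_r,2)$ and $B_i=(-e_i,1)$. Lemma 6 applies with $f_1=(\alpha,0)$, $f_2=e_{r+1}$ and $\lambda=3\tau-1$.

Consider the invertible $\mathbf K$ for which $\mathbf K^{-1}\mathbf 1$ is positive and its last entry exceeds one third of the sum of its entries. They form a nonempty open set. Normalizing $\mathbf K^{-1}\mathbf 1$ gives $x_0=((1-\tau)\alpha,\tau)$, with $\alpha\in\Omega_r$ and $\tau>1/3$. All $K_jx_0$ equal the same positive number, which dilation does not change. $\square$

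Thus $r+2$ is the exact threshold for almost every choice of gains on polytopes. It remains to show that a careful choice saves little. The plan is to force a common unstable eigenvector by Borsuk's theorem. This needs a large linear space of controllable plants.

**Lemma 8.** *For each $r$, there are arbitrarily large odd $n$ and linear maps $\theta\in\mathbb R^r\mapsto(A(\theta),B(\theta))$, with $m=1$, such that the plant is controllable for every $\theta\ne0$.*

**Proof.** Start from $Q_1=\theta_1I$, of any size, and put
$$Q_{j+1}=\begin{bmatrix}Q_j&-\theta_{j+1}I\\ \theta_{j+1}I&Q_j^T\end{bmatrix}.$$
The matrix $Q=Q_r$, of size $N$ say, is linear in $\theta$ and satisfies $Q^TQ=|\theta|^2I$. For $x'\in\mathbb R^{N-1}$ and $x''\in\mathbb R^N$, define
$$\dot x'=[I_{N-1}\ \ 0]\,Qx'',\qquad \dot x''=Q^T\begin{bmatrix}u\\x'\end{bmatrix}.$$
In the coordinates $x'$ and $z=Qx''/|\theta|$, this is the chain of integrators
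$$u\to z_1\to x'_1\to z_2\to\cdots\to x'_{N-1}\to z_N,$$
with every link equal to $|\theta|$. Its order is $n=2N-1$. $\square$

Borsuk's theorem concerns a whole projective space, whereas a polytope lies in an affine chart. The next lemma prevents the common eigenvectors from all occurring at infinity.

Let $L(\eta)=\sum_{j=1}^r\eta_jL_j$, with $L_j\in\mathbb C^{n\times(n+1)}$, and let $\mathcal N\subset\mathbb C^{n+1}$ be a subspace. Call a point $(\eta,y,w)\in\mathbb P^{r-1}\times\mathbb P^{n-1}\times\mathbb P(\mathcal N)$ *singular* if
$$L(\eta)w=0,\qquad y^TL(\eta)|_{\mathcal N}=0,\qquad y^TL_jw=0\quad(j\in\mathcal I_r). \tag{8}$$

**Lemma 9.** *Let $n>8r^2$ and $1\le g\le r$. For all $L$ outside a proper algebraic set, the following holds for every $\mathcal N$ of codimension $g$. If the singular points project onto a set of dimension $e\ge2$ in $\mathbb P^{r-1}$, then $e(e-1)<4g$.*

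**Proof.** Let $\mathcal T$ be the space of all $L$. For a morphism $\mathcal C\to\mathcal T$, the fibre over a generic $L$ is empty or has dimension at most $\dim\mathcal C-\dim\mathcal T$. This fact is applied to finitely many varieties $\mathcal C$.

*Step 1: three dimension counts.* A $(\beta,k)$-*configuration* consists of a subspace $\mathcal W\subset\mathbb C^{n+1}$ of dimension $\beta$ and $k$ points $(\eta^i,w^i)\in\mathbb P^{r-1}\times\mathbb P(\mathcal W)$, such that $L(\eta^i)w^i=0$ and the tensors $\eta^i\otimes w^i$ are independent.

These data have $\beta(n+1-\beta)+k(r+\beta-2)$ parameters. They impose $kn$ independent linear conditions on $L$. For generic $L$, a configuration can therefore exist only if
$$(k-\beta)(n+2-r-\beta)\le\beta(r-1). \tag{9}$$

A *marked* configuration includes, in addition, a point $y\in\mathbb P^{n-1}$ with $y^TL_j\mathcal W=0$ for all $j$. This adds $n-1$ parameters. In a basis with $y=e_1$, there are now $r\beta$ conditions on the first rows of the $L_j$ and $k(n-1)$ conditions on the other rows. For generic $L$, the marked configurations have dimension at most
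$$n-1-(k-\beta)(n+1-r-\beta).$$

For generic $L$ and every $y$, the $r$ rows $y^TL_j$ have rank at least $r-1$. Indeed, a smaller rank has codimension $2(n+3-r)>n-1$. Thus $\beta\le n+2-r$ in a marked configuration, and for $k\ge\beta$,
$$\dim\{\text{marked }(\beta,k)\text{-configurations}\}\le n-1+k. \tag{10}$$

Finally, fix $\mathcal N$. Consider the variety of tuples formed by $L$ and $k$ singular points whose tensors $\eta^i\otimes y^i\otimes w^i$ are independent. Differentiate $(y^i)^TL(\eta^i)w^i=0$ along this variety. By (8), the variations of the points contribute nothing, so
$$(y^i)^T\,\delta L(\eta^i)\,w^i=0\qquad(i\in\mathcal I_k).$$
These are $k$ independent conditions on $\delta L$. The image of the variety in $\mathcal T$ thus has codimension at least $k$. The subspace $\mathcal N$ has $g(n+1-g)\le gn$ parameters. Hence, for generic $L$ and every $\mathcal N$,
$$\dim\operatorname{span}\{\eta\otimes y\otimes w:\ (\eta,y,w)\text{ singular}\}\le gn. \tag{11}$$

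Fix $L$ with these properties, and fix $\mathcal N$.

*Step 2: hyperplane sections.* Call an irreducible projective variety $Y$ of singular points *admissible* if its $\eta$-projection has dimension $\dim Y$. For a set $\mathcal J\subset\{\eta,y,w\}$ of factors, let $h_{\mathcal J}(Y)$ be the dimension of the span, over $Y$, of their tensor product. Equivalently, it is the dimension of the space of multilinear forms in these factors, restricted to $Y$. By irreducibility, multiplication by a linear form that is not identically zero on $Y$ is injective. In particular, $h_{\mathcal J}$ is nondecreasing in $\mathcal J$.

Let $Y$ be admissible, and let a factor $\xi\in\mathcal J$ be nonconstant on $Y$. Cut $Y$ by a generic hyperplane $\ell(\xi)=0$, and let $Y'$ be an irreducible component of the section. Then $\dim Y'=\dim Y-1$.

The points of $Y$ that are not isolated in their $\eta$-fibres form a proper closed subset. The hyperplane contains no component of this subset, so $Y'$ is not contained in it. Hence $Y'$ is admissible.

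Restriction of multilinear forms from $Y$ to $Y'$ is onto, and its kernel contains the multiples of $\ell$. Therefore
$$h_{\mathcal J}(Y)\ge h_{\mathcal J\setminus\{\xi\}}(Y)+h_{\mathcal J}(Y'). \tag{12}$$

*Step 3: if $Y$ is admissible and $\dim Y\ge2$, then $h_w(Y)>n/2$.* First let $Y$ be admissible with $\dim Y\ge1$. Put $\beta=h_w(Y)$ and $k=h_{\eta w}(Y)$. The span of the $w$-coordinates of $Y$, together with $k$ generic points of $Y$, gives a $(\beta,k)$-configuration. If $\beta\le n/2$, then $n+2-r-\beta\ge n/4$, and (9) gives
$$k-\beta\le4r\beta/n\le2r. \tag{13}$$
By (12), $k-\beta\ge h_{\eta w}(Y')\ge1$. So $\beta\ge n/(4r)$ in every case.

Now let $\dim Y\ge2$. Applying this conclusion to $Y'$ gives
$$k-\beta\ge h_w(Y')\ge n/(4r)>2r .$$
This excludes (13), so $\beta>n/2$.

*Step 4: if $Y$ is admissible and $\dim Y\ge3$, then $y$ is nonconstant on $Y$.* Otherwise, by (8), the constant $y$ marks all the configurations of Step 3. They form a family of dimension $k\dim Y\ge3k$. Then (10) gives $2k\le n-1$, contrary to $k\ge\beta>n/2$.

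*Step 5: conclusion.* Let $Y$ be admissible of dimension $j\ge2$. Repeated sections in $y$, together with (12) and Steps 3 and 4, give $h_{yw}(Y)>(j-1)n/2$. Repeated sections in $\eta$ then give
$$h_{\eta yw}(Y)>\sum_{i=2}^{j}(i-1)\frac n2=\frac{j(j-1)}4\,n. \tag{14}$$

Take a component of the singular set whose $\eta$-projection has dimension $e$. If its own dimension exceeds $e$, all its fibres have positive dimension. A hyperplane section in the Segre embedding meets every fibre, so one of its components has the same projection. Repeating this yields an admissible variety of dimension $e$. Now (11) and (14) give $e(e-1)<4g$. $\square$

The second main result follows.

**Theorem 10.** *Let $1\le g\le r-2\sqrt r$. There is a polytope with $r$ vertices, consisting of controllable single-input plants, with the following property. For any gains $K_1,\dots,K_g$, there are a plant $(A,B)$ in the polytope, a vector $x_0\ne0$ and $\mu>0$ such that*
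$$(A+BK_j)x_0=\mu x_0\qquad(j\in\mathcal I_g). \tag{15}$$
*In particular, $e^{\mu t}x_0$ is a closed-loop solution under every schedule.*

**Proof.** *The plants.* Take the family of Lemma 8, with $n>8r^2$ odd. Set $\eta=(\theta_1,\dots,\theta_{r-1},\lambda)$ and $\tau=\theta_r$, and write
$$[A(\theta)-\lambda I\ \ \ B(\theta)]=L(\eta)+\tau L_0,\qquad L_r=[-I\ \ 0]. \tag{16}$$

An arbitrarily small real perturbation makes $L$ satisfy the conclusion of Lemma 9. Right multiplication of $L$ by a matrix close to $I$ preserves that conclusion and restores $L_r=[-I\ \ 0]$. Controllability on the sphere $|\theta|=1$ is an open property. We may thus assume that the conclusions of Lemmas 8 and 9 both hold.

The matrix (16) has full row rank for every real $(\eta,\tau)\ne0$. Its kernel is spanned by the vector $w(\eta,\tau)$ of signed maximal minors. This vector is homogeneous of odd degree $n$.

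*Few zeros at infinity.* Let $\Lambda\in\mathbb R^{g\times(n+1)}$ have orthonormal rows. Let $Z\subset\mathbb{RP}^{r-1}$ be the zero set of $\Lambda w(\cdot,0)$. We claim that $\dim Z<r-g$.

Otherwise, $Z$ contains a smooth semialgebraic manifold of dimension $r-g$. The cone over it has dimension $r-g+1$. At each point $\eta$ of this cone, the Jacobian of $\Lambda w(\cdot,0)$ has rank at most $g-1$. Hence some nonzero row $\phi$ in the row space of $\Lambda$ satisfies
$$\phi w=0,\qquad \phi\,\partial_jw=0\quad(j\in\mathcal I_r),$$
where $\partial_j=\partial/\partial\eta_j$.

The first equality gives $\phi=y^TL(\eta)$ for some $y\ne0$. Differentiating $L(\eta)w=0$ gives $y^TL_jw=-\phi\,\partial_jw=0$. Thus $(\eta,y,w)$ is singular for the complex kernel $\mathcal N$ of $\Lambda$.

The singular points therefore project onto a complex variety of dimension at least $r-g$. Since $r-g\ge2\sqrt r$,
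$$(r-g)(r-g-1)\ge4r-(r-g)\ge4g .$$
This contradicts Lemma 9 and proves the claim.

*A zero in a fixed bounded set.* The $g$-dimensional subspaces of $\mathbb R^r$ that contain a given line have codimension $r-g$ in the Grassmannian. By the claim, some $g$-dimensional subspace $E$ contains no line of $Z$.

On the unit sphere of $E$, the map $\Lambda w(\cdot,0)$ is odd and takes values in $\mathbb R^g\setminus\{0\}$. By Borsuk's theorem, such a map has odd degree (Deimling, 1985). The degree is unchanged for $\Lambda'w(\cdot,\tau)$, where $\tau>0$ is small and fixed and $\Lambda'$ is close to $\Lambda$. This map therefore vanishes in the unit ball of $E$. By homogeneity, $\Lambda'w(\cdot,1)$ has a zero of norm at most $1/\tau$.

The set of all $\Lambda$ is compact. So there is one constant $R$ such that
$$\text{for every }\Lambda,\quad \Lambda w(\eta,1)=0\ \text{ for some }\eta\text{ with }|\eta|\le R. \tag{17}$$

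*The polytope.* Let $\Delta\subset\mathbb R^{r-1}$ be a simplex containing the ball of radius $R$, and define
$$\Sigma=\big\{\big(A(\theta)+(R+1)I,\ B(\theta)\big):\ \theta\in\Delta\times\{1\}\big\}.$$
It has $r$ vertices, and all its plants are controllable.

Given the gains, choose $\Lambda$ whose row space contains all the rows $[-K_j\ \ 1]$. Take $\eta$ from (17), and write $w(\eta,1)=(x_0,u_0)$. Then $u_0=K_jx_0$ for all $j$, so $x_0\ne0$. By (16), equation (15) holds with $\mu=\lambda+R+1\ge1$. $\square$

**Corollary 11.** *For every $r\ge1$,*
$$r-2\sqrt r<g^*(r)\le r+2 .$$
*In particular, $g^*(r)/r\to1$.*

**Proof.** Combine Corollary 5 and Theorem 10. $\square$

**Remark 12.** The plants in Theorem 10 have order exponential in $r$. The obstruction uses only $\sum_j\hat\alpha_j=1$, so it also applies to adaptation laws that allow negative weights.

## 5. Comparative examples

**Switching versus frozen weights.** For $n\ge2$, consider the $2^n$ controllable plants
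$$A=\operatorname{diag}(1,\dots,n),\qquad B\in\{-1,1\}^n .$$
If $A+BK$ is Hurwitz, its characteristic polynomial is positive at $s=i$. This reads
$$-(Ke_i)(e_i^TB)\prod_{l\ne i}(i-l)>0\qquad(i\in\mathcal I_n).$$
Each plant thus confines its stabilizing gains to a different open orthant.

A bank that contains a stabilizing gain for each plant needs $2^n$ gains. A bank that contains a stabilizing convex combination for each plant needs $n+1$, because no affine hyperplane meets every open orthant. Theorem 3, with $d=0$, needs three gains for every $n$. One may take any sufficiently large dilation of
$$K_1=\mathbf 1^T+e_1^T,\qquad K_2=\mathbf 1^T+e_2^T,\qquad K_3=\mathbf 1^T .$$

Conditions (C1) and (C3) are immediate. For (C2), an eigenvector of $A+BK_3$ with $x_1=0$ must satisfy $K_3x=0$. It is then an eigenvector of $A$, hence a multiple of some $e_i$, which contradicts $K_3x=0$.

**The benchmark of Campos et al. (2021).** This polytope has four vertices,
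$$A_i=\begin{bmatrix}a_i&0\\c_i&0\end{bmatrix},\qquad B_i=\begin{bmatrix}b_i\\c_i\end{bmatrix},$$
which depend on a parameter $k>0$:

| $i$ | $a_i$ | $b_i$ | $c_i$ |
|---|---|---|---|
| 1 | $-8.1818$ | $-18.1818$ | $0.0909$ |
| 2 | $-1.6364$ | $-3.6364$ | $0.0909$ |
| 3 | $10(k-1)/(k+1)$ | $-20/(k+1)$ | $k/(k+1)$ |
| 4 | $2(k-1)/(k+1)$ | $-4/(k+1)$ | $k/(k+1)$ |

Oliveira et al. (2025) report feasibility up to $k=775$, against $30.32$ for the earlier conditions. For constant parameters, however, Problem 1 is solvable for every $k$.

Indeed, throughout the polytope, $c>0$ and $a-b\ge2$. With $K=[k+1\ \ 1]$, the closed-loop determinant is $c(a-b)>0$. The trace $a+(k+1)b+c$ is negative at every vertex, and hence everywhere. So a single gain suffices, and for constant parameters the reported limits come from the design conditions alone.

## 6. Conclusion

For constant or sufficiently slow parameters, adaptive gain scheduling with $r+2$ gains and a switching law stabilizes every $r$-vertex polytope of stabilizable plants. The worst case requires more than $r-2\sqrt r$ gains, so the leading term is optimal. For compact semialgebraic families of stabilizable plants of dimension $d$, the worst-case number is exactly $d+3$. The exact value of $g^*(r)$ is not determined here. In particular, it remains open whether $r$ carefully chosen gains always suffice.
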